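\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}_0}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Bayesian High-dimensional Semi-parametric Inference\\ when the Symmetry Assumption is False}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse linear regression with a spike-and-slab prior on the slopes and a symmetrized Dirichlet process mixture prior on the error density, when the true errors are not symmetric. For every smooth error density with exponential-type tails, we prove posterior contraction, a Bernstein--von Mises theorem for the slopes and model selection consistency. The Kullback--Leibler projection onto the model need not be unique or nondegenerate. Although the model is misspecified, the uncorrected credible intervals for the slopes have asymptotically exact coverage. They are also asymptotically no longer than the least squares intervals that use the true support. These conclusions require an intercept. Without one, asymmetry can force a false selection even when the covariates and the errors are centered.
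\end{abstract}

\section{Introduction}

Our subject is the regression model
\begin{equation}\label{model}
Y=\mu\one+X\theta+\epsilon ,
\end{equation}
in which $Y\in\R^n$, the design $X$ has $p\ge n$ columns, $\theta$ is sparse and the errors are i.i.d.\ with an unknown density $\eta$. For Gaussian errors and spike-and-slab priors, Castillo, Schmidt-Hieber and van der Vaart \cite{CSV} obtained contraction rates, selection consistency and a Bernstein--von Mises (BvM) theorem. There are extensions to models with nuisance parameters \cite{JG} and to generalized linear models \cite{LL}.

For unknown $\eta$, one line of work assumes that $\eta$ is symmetric and gives it a symmetrized Dirichlet process (DP) mixture prior. Chae, Kim and Kleijn \cite{CKK} treated fixed dimension, and Chae, Lin and Dunson \cite{CLD} treated sparse regression. Lee, Chae and Lin \cite{LCL} replaced the requirement that the truth be a normal mixture by smoothness and tail conditions. They kept the symmetry of the truth, their condition (D4), because it gives every working score mean zero.

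We ask what this posterior does when (D4) is false. The prior then excludes a neighborhood of the true density, and there are two reasons to expect trouble. Under misspecification, the posterior variance and the sampling variance usually differ, so credible sets have the wrong level \cite{KV12}. This is one motive for correcting the posterior \cite{Mu,Yiu,CFL}. In addition, the likelihood rewards symmetric residuals, so irrelevant covariates might be selected because they remove skewness.

We show that neither problem arises when the model has an intercept. The posterior replaces the true density $\eta_0$ by its symmetrization
\[
q_t(y)=\tfrac12\{\eta_0(y)+\eta_0(2t-y)\}
\]
about a center $t$ that minimizes the entropy of $q_t$. The square and the derivative of the score of $q_t$ are both symmetric about $t$. They therefore have the same expectations under $\eta_0$ as under $q_t$, and the information equality for the slopes survives. As a result the credible intervals are calibrated (Theorem \ref{thm:cal}). Their variance factor never exceeds that of least squares, and can be smaller by an arbitrarily large factor (Theorem \ref{thm:eff}). This resembles the Chernoff--Savage property of rank tests \cite{CS}.

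Several related facts are known. Carroll and Welsh \cite{CW} noted that asymmetry does not bias the slopes of M-estimators with a fixed loss. Beran \cite{Be} studied the robustness of an adaptive estimator of a center of symmetry. The entropy of symmetrized residuals is used as an estimation criterion in \cite{WTP}, and Bickel \cite{Bi} showed that slopes can be estimated adaptively without assuming symmetry. General semi-parametric BvM bounds that allow misspecification appear in \cite{PS,Ro}, under local regularity conditions that must be checked for each model. We know of no earlier result on the coverage of the symmetrized DP posterior under asymmetric errors, even in fixed dimension.

Our theorems also cover symmetric errors. There they need three derivatives of $\log\eta_0$ and no sub-Gaussian score. The worked example for the BvM theorem in \cite{LCL}, which uses a different bandwidth prior, needs H\"older smoothness above $16.25$, and the selection theorem there needs a sub-Gaussian score.

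The main technical obstacle is that the model is not convex. Its projection may be non-unique or degenerate, and a likelihood ratio against the projection can have exponentially large mean; see \cite{KV06} for the general theory. We use the fact that, for each fixed $(\mu,\theta)$, the model is correctly specified for the \emph{absolute} residuals. This reduces contraction to a parametric problem. A perturbation argument then shows that the posterior chooses a single center even when several are tied.

Section \ref{sec:pre} describes the prior and the assumptions, Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The support of $\theta$ is $S_\theta$ and its size is $s_\theta$. The submatrix $X_S$ has the columns indexed by $S$, and $P_S$ is the projection onto their span. We write $d_V$ for total variation distance, $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for squared Hellinger distance, and $h(f)=-\int f\log f$ for entropy. The $N(0,\sigma^2)$ density is $\phi_\sigma$. The data are $D_n$, and $\Pz,\E$ refer to their true distribution. Limits are taken as $n\to\infty$ with $p\ge n$.

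\subsection{Prior}

The parameters $\mu,\theta,\eta$ are independent under the prior $\Pi$, and $\mu$ has a fixed normal prior. Under the prior $\Pi_\Theta$ for $\theta$, the size $s_\theta$ has distribution $\pi_p$ and the support is uniform given its size. The nonzero coordinates are independent with density $(\lambda/2)e^{-\lambda|x|}$, where $\lambda\ge\sqrt n/p$. For positive constants $A_1,\dots,A_4$,
\begin{equation}\label{pip}
A_1p^{-A_3}\pi_p(s-1)\le\pi_p(s)\le A_2p^{-A_4}\pi_p(s-1),\qquad 1\le s\le s_n,
\end{equation}
and $\pi_p(s)=0$ for $s>s_n$. Proposition \ref{prop:cap} removes this cap when the projection is regular. The error density is
\[
\eta(y)=\tfrac12\int\{\phi_\sigma(y-z)+\phi_\sigma(y+z)\}\,dF(z),\qquad F\sim DP(\alpha),\quad 1/\sigma\sim{\rm Gamma}(a_0,b_0).
\]
Here $F$ and $\sigma$ are independent, $b_0$ is a rate, and $\alpha$ is a fixed positive multiple of a normal distribution. This bandwidth prior is the one that gives nearly optimal rates in \cite{LCL}.

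\subsection{True Parameter Class}

The data satisfy $Y=X\theta_0+\epsilon$, where the $\epsilon_i$ are i.i.d.\ with a fixed density $\eta_0$. Any true intercept is absorbed in $\eta_0$. Let $S_0=S_{\theta_0}$ and $s_0=|S_0|$. We assume the following.
\begin{itemize}
\item[(E1)] For some $b,\tau>0$, $\eta_0(y)\le\exp(-b|y|^\tau)$ for all large $|y|$.
\item[(E2)] $\eta_0>0$, and $\log\eta_0$ has three continuous derivatives, each bounded by a polynomial in $|y|$.
\end{itemize}
These correspond to (D2) and the derivative bounds in (D5) of \cite{LCL}. No symmetry is assumed. Define
\[
g_t(y)=q_t(t+y),\qquad H(t)=h(g_t),\qquad \psi_t=-q_t'/q_t,\qquad I(t)=\int\psi_t^2q_t .
\]
Primes on $q_t$ and $\psi_t$ denote derivatives in $y$. The density $g_t$ is even, and
\begin{equation}\label{sym}
\E f(\epsilon_1-t)=\int fg_t\qquad\text{for every even integrable or nonnegative } f .
\end{equation}
For an even density $\eta$ this gives $-\E\log\eta(\epsilon_1-t)=H(t)+{\rm KL}(g_t\|\eta)$. The Kullback--Leibler projections of $\eta_0$ onto the symmetric densities are thus the $q_t$ with $t$ in
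\[
\cM=\{t:H(t)=H_*\},\qquad H_*=\inf H .
\]

\begin{lemma}\label{lem:pop}
The function $H$ has three bounded derivatives. It satisfies $H(t)<h(\eta_0)+\log2$, and tends to this bound as $|t|\to\infty$. In particular $\cM$ is nonempty and compact. For every $t$,
\begin{equation}\label{info}
\E\psi_t(\epsilon_1)^2=\E\psi_t'(\epsilon_1)=I(t),\qquad \E\psi_t(\epsilon_1)=-H'(t).
\end{equation}
\end{lemma}

Ties in $\cM$ arise naturally. Consider $(1-a)N(0,1)+aN(d,1)$ with $a\le1/2$ and $d$ large. Reflection about the main mode costs about $a\log2$ in entropy. Reflection about $d/2$ costs about $\log2+a\log a+(1-a)\log(1-a)$. The two costs cross as $a$ varies, so we make no assumption on $\cM$.

Fix $B>1$ with $\inf_{|t|>B-1}H(t)>H_*$. Let $\hat\mu$ be the smallest maximizer over $[-B,B]$ of
\[
M(t)=\sum_{i=1}^n\log q_t(\epsilon_i),
\]
and put $\hat I=I(\hat\mu)$ and $\hat\psi=(\psi_{\hat\mu}(\epsilon_i))_{i\le n}$. These quantities describe the limit; they are not used to compute the posterior.

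\subsection{Design Matrix}

The design is deterministic. For positive constants $C_X$ and $c_X$,
\begin{equation}\label{design}
X^T\one=0,\qquad \max_{i,j}|x_{ij}|\le C_X\sqrt{\log p},\qquad \|Xv\|_2^2\ge c_Xn\|v\|_2^2\ \text{ if } s_v\le2s_n .
\end{equation}
Centering the columns only reparametrizes the intercept. The growth conditions are
\begin{equation}\label{growth}
s_0\vee n^{1/7}\le s_n,\quad s_n^6(\log p)^K\le n,\quad \lambda s_n(\log p)^K\le\sqrt n,\quad \lambda\|\theta_0\|_1=O(s_0\log p),
\end{equation}
where $K$ is a sufficiently large constant depending only on $\eta_0$. If $p$ is polynomial in $n$, one may take $s_n=\lceil n^\gamma\rceil$ for any $\gamma\in[1/7,1/6)$.

\section{Main Results}\label{sec:main}

The conditions of Section \ref{sec:pre} are in force unless stated otherwise.

\subsection{Posterior Convergence Rates}

\begin{theorem}\label{thm:rate}
There is a constant $K'$, depending only on $\eta_0$ and not on $K$, such that
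\[
\E\,\Pi\Big(\|X(\theta-\theta_0)\|_2^2+n\,d_H^2(\eta,g_\mu)+\sqrt n\,(\mu-\hat\mu)^2>s_n(\log p)^{K'}\ \Big|\ D_n\Big)=o(1).
\]
Moreover, ${\rm dist}(\hat\mu,\cM)\to0$ in probability.
\end{theorem}

The slopes are thus recovered correctly. The intercept estimates a center of minimum entropy, which need not be the mean of the errors.

\subsection{Bernstein--von Mises Theorem}

Define
\[
d\Pi^\infty(\theta\mid D_n)\propto\exp\Big\{\hat\psi^TX(\theta-\theta_0)-\tfrac12\hat I\,\|X(\theta-\theta_0)\|_2^2\Big\}\,d\Pi_\Theta(\theta).
\]
This is the posterior in a Gaussian regression with response $X\theta_0+\hat\psi/\hat I$ and known variance $1/\hat I$.

\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
The marginal posterior of $\theta$ satisfies
\[
\E\,d_V\big(\Pi(\theta\in\cdot\mid D_n),\Pi^\infty(\cdot\mid D_n)\big)=o(1).
\]
\end{theorem}

\subsection{Strong Model Selection Consistency}

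\begin{theorem}[No superset]\label{thm:sel}
If $A_4>1$, then $\E\Pi(S_\theta\supsetneq S_0\mid D_n)=o(1)$.
\end{theorem}

The threshold on $A_4$ does not depend on $\eta_0$. For $s_0\ge1$, define
\[
\hat\Sigma=(\hat I\,X_{S_0}^TX_{S_0})^{-1},\qquad \hat\theta_{S_0}=\theta_{0,S_0}+\hat\Sigma X_{S_0}^T\hat\psi .
\]

\begin{corollary}[Selection]\label{cor:sel}
Suppose that $s_0\ge1$, $A_4>1$ and $\min_{j\in S_0}|\theta_{0,j}|\ge(\log p)^K\sqrt{s_n/n}$. Then
\[
\E\,d_V\big(\Pi(\theta\in\cdot\mid D_n),\,N(\hat\theta_{S_0},\hat\Sigma)\otimes\delta_{S_0^c}\big)=o(1),
\]
where $\delta_{S_0^c}$ sets the coordinates outside $S_0$ to zero.
\end{corollary}

\subsection{Coverage and Efficiency}

In a misspecified model, a normal limit does not by itself give coverage. The next theorem shows that the posterior covariance is also the sampling covariance.

\begin{theorem}[Calibration]\label{thm:cal}
Under the conditions of Corollary \ref{cor:sel},
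\[
\sup_{C\subset\R^{s_0}\ {\rm convex}}\Big|\Pz\big\{\hat\Sigma^{-1/2}(\hat\theta_{S_0}-\theta_{0,S_0})\in C\big\}-N(0,{\rm Id})(C)\Big|=o(1).
\]
For any deterministic $v=v_n\in\R^p$ with $v_{S_0}\ne0$, the equal-tailed credible interval for $v^T\theta$ of a fixed level contains $v^T\theta_0$ with probability tending to that level.
\end{theorem}

Least squares on the true support has covariance $\Var(\epsilon_1)(X_{S_0}^TX_{S_0})^{-1}$. We compare its variance factor with $1/I(t)$. Let $I_0=\int(\eta_0')^2/\eta_0$.

\begin{theorem}[Efficiency]\label{thm:eff}
For every $t\in\cM$,
\[
\frac1{I_0}\le\frac1{I(t)}\le\min\Big\{\Var(\epsilon_1),\ \frac{2}{\pi e}\,e^{2h(\eta_0)}\Big\}.
\]
We have $I(t)=I_0$ if and only if $\eta_0$ is symmetric about $t$. We have $1/I(t)=\Var(\epsilon_1)$ if and only if $q_t$ is normal.
\end{theorem}

By Theorem \ref{thm:rate}, the same inequalities hold for $1/\hat I$ up to $o_{\Pz}(1)$. For the mixtures $(1-a)N(0,1)+aN(d,1)$, the entropy bound gives $1/I(t)\le16$ for all $a$ and $d$. The least squares factor $1+a(1-a)d^2$ is unbounded.

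\subsection{The Cap and the Intercept}

\begin{proposition}\label{prop:cap}
Suppose that $\cM=\{\mu_*\}$ and $H''(\mu_*)>0$. Let $\pi_p$ be uncapped and satisfy the inequalities in \eqref{pip} for all $s\le p$. Let \eqref{design} and \eqref{growth} hold for some $s_n\ge(s_0\vee n^{1/7})(\log p)^K$. If $A_4$ exceeds a constant depending only on $\eta_0$, then $\E\Pi(s_\theta>s_n\mid D_n)=o(1)$. The preceding results therefore hold for the uncapped prior, with $\Pi^\infty$ defined through its restriction to $\{s_\theta\le s_n\}$.
\end{proposition}

\begin{proposition}\label{prop:int}
Suppose that $\theta_0=0$, that $0\notin\cM$, and that the prior fixes $\mu=0$. There is an integer $k$ with the following property. If $k$ divides $n$, and the first column of $X$ has $n/k$ entries equal to $1-k$ and all other entries equal to $1$, then $\E\Pi(\theta=0\mid D_n)=o(1)$.
\end{proposition}

This can happen with mean-zero errors. For $\frac34N(d,1)+\frac14N(-3d,1)$, as $d\to\infty$, $H(0)-h(\eta_0)$ tends to $\log2$ while $H(d)-h(\eta_0)$ tends to $\frac14\log2$.

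\section{Discussion}\label{sec:disc}

When the model has an intercept, a false symmetry assumption reduces efficiency but leaves inference on the slopes valid. The loss of information is exactly $\E\{(\eta_0'/\eta_0+\psi_t)(\epsilon_1)\}^2$, and the resulting precision is at least that of least squares.

We make no claim about credible intervals for $\mu$. The orthogonality of the slopes to the error density comes from $X^T\one=0$, and the intercept has no such property. The errors must be identically distributed, so heteroscedasticity is not covered. We also do not claim that the exponent $6$ in \eqref{growth}, or the tail condition (E1), is sharp.

\appendix

\section{Notation for Proofs}\label{app:not}

Write $m=s_n$. The letters $c,C$ denote positive constants. The letter $L$ denotes a power of $\log p$ whose exponent depends only on $\eta_0$ and may increase from line to line. Finitely many exponents occur, and $K$ is chosen after all of them. Thus $Lm^3/\sqrt n\to0$, $L\lambda m/\sqrt n\to0$ and $L\le n^{1/100}$. We write whp for ``with $\Pz$-probability tending to one''. With $R=(\log p)^{2/\tau}$, we have $\max_i|\epsilon_i|\le R$ whp, and we work on this event.

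Put
\[
\Delta=\theta-\theta_0,\quad \delta=X\Delta,\quad t_i=\mu+\delta_i,\quad e_i=\epsilon_i-t_i,\quad \cL=\prod_i\eta(e_i).
\]
For the vector $\mathbf t=(t_i)$, let $M(\mathbf t)=\sum_i\log q_{t_i}(\epsilon_i)$. If $s_\theta\le m$, then \eqref{design} gives
\begin{equation}\label{norms}
\sum_i\delta_i=0,\qquad \|\Delta\|_1\le C\sqrt{m/n}\,\|\delta\|_2,\qquad \|\delta\|_\infty\le L\sqrt{m/n}\,\|\delta\|_2 .
\end{equation}
The proof of Lemma \ref{lem:pop} in Appendix \ref{app:aux} shows that
\begin{equation}\label{der}
|\partial_t^j\partial_y^k\log q_t(y)|\le C(1+|y|)^C\qquad(j+k\le3,\ t,y\in\R).
\end{equation}
By \eqref{info} and \eqref{der}, $I$ is Lipschitz. It is also bounded away from zero on $[-B,B]$.

We use the following form of Hoeffding's inequality. Consider at most $e^x$ deterministic arrays $(f_1,\dots,f_n)$, where $x\ge1$ and $|f_i(y)|\le a_iC(1+|y|)^C$. On our event, except with probability $e^{-x}/p$, all of them satisfy
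\begin{equation}\label{hoef}
\Big|\sum_i\{f_i(\epsilon_i)-\E f_i(\epsilon_i)\}\Big|\le L\sqrt x\,\|a\|_2 .
\end{equation}
Indeed, truncation at $R$ changes the $i$th mean by at most $a_ip^{-3}$, and a union bound applies to the truncated variables.

Let $\cT$ be the set of $(\mu,\theta)$ with $s_\theta\le m$ and $|\mu|\vee\|\theta\|_\infty\le p^3$. It contains $[-B,B]\times\{\theta_0\}$. Rounding to multiples of $p^{-6}$ moves each $t_i$ by at most $n^{-4}$. It produces a net with at most $p^{11(k+1)}$ points of model size $k$. Applying \eqref{hoef} on this net and using \eqref{der}, we obtain whp, uniformly on $\cT$,
\begin{align}
\Big|M(\mathbf t)+\sum_iH(t_i)\Big|&\le L\sqrt{nm},\label{U1}\\
\Big|M(\mathbf t)-M(\mu)+\sum_i\{H(t_i)-H(\mu)\}\Big|&\le L\sqrt m\,(1+\|\delta\|_2).\label{U2}
\end{align}
In particular,
\begin{equation}\label{Hhat}
H(\hat\mu)-H_*\le L\sqrt{m/n}\quad\text{whp}.
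\end{equation}

\section{Proofs for Posterior Convergence Rates}

\begin{lemma}\label{lem:evid}
Whp, $\int\cL\,d\Pi\ge\exp\{M(\hat\mu)-L(s_0\vee n^{1/7})\}$. This holds with or without the cap.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:prior} to $g_t$ for $t$ in an $n^{-3}$-grid of $[-B,B]$. By \eqref{sym},
\[
\E\prod_i(g_t/\tilde g_t)(\epsilon_i-t)\,1\{|\epsilon_i-t|\le2R\}\le\exp(Ln^{1/7}).
\]
Hence whp $\prod_i\tilde g_t(\epsilon_i-t)\ge\exp\{M(t)-Ln^{1/7}\}$ at all grid points. The grid point $t$ nearest to $\hat\mu$ has $M(t)\ge M(\hat\mu)-1$.

Restrict $\eta$ to the set in Lemma \ref{lem:prior}. Restrict $(\mu,\theta)$ by $|\mu-t|\le n^{-4}$, $S_\theta=S_0$ and $\|\Delta\|_1\le n^{-4}$. The latter restrictions have prior probability at least $p^{-C(s_0+1)}$, by \eqref{pip} and \eqref{growth}. On the restricted set, $\cL\ge(1-2/n)^n\prod_i\tilde g_t(\epsilon_i-t)$.
\end{proof}

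Let $\chi_u(t)=\E\cos\{u(\epsilon_1-t)\}$.

\begin{lemma}\label{lem:sep}
One of the following holds.
\begin{itemize}
\item[(i)] $\cM=\{\mu_*\}$ and $H''(\mu_*)>0$. In this case put $\cU=\emptyset$.
\item[(ii)] For a finite set $\cU$, $\sum_{u\in\cU}\{\chi_u(t)-\chi_u(t')\}^2\ge c(t-t')^2$ on $[-B,B]^2$.
\end{itemize}
In either case, for all real $t,t'$,
\begin{equation}\label{sep}
\sum_{u\in\cU}\{\chi_u(t)-\chi_u(t')\}^2+H(t)+H(t')-2H_*\ge c\{(t-t')^2\wedge1\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\eta_0$ is symmetric about $\mu_*$. Then $H(t)-h(\eta_0)={\rm KL}(\eta_0\|q_t)$ vanishes only at $\mu_*$, where its second derivative is $I_0$. This is (i).

Otherwise, with $\bar t=(t+t')/2$,
\[
\chi_u(t)-\chi_u(t')=2\sin\{u(t-t')/2\}\,\E\sin\{u(\epsilon_1-\bar t)\}.
\]
The last factor is nonzero on a nonempty open set of $u$. The divided difference $\{\chi_u(t)-\chi_u(t')\}/(t-t')$ extends continuously to the diagonal, and at each point of $[-B,B]^2$ it is nonzero for some $u$. Compactness gives (ii). Finally, \eqref{sep} follows from (i) or (ii) on $[-B,B]^2$, and from the choice of $B$ elsewhere.
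\end{proof}

The next lemma handles ties and flat minima. It is a quantitative version of the perturbation argument that Kim and Pollard \cite{KP} use for the maximizer of a Gaussian process.

\begin{lemma}\label{lem:diam}
Let $r=Lm$. The set $\mathcal A(\epsilon)=\{t\in[-B,B]:M(t)\ge M(\hat\mu)-r\}$ has diameter $O_{\Pz}(r^{1/2}n^{-1/4})$.
\end{lemma}

\begin{proof}
For $\xi\in C_c^\infty(\R)$, put $k_\xi(t)=-\E(\xi\psi_t)(\epsilon_1)$. Suppose $k_\xi(t)=k_\xi(t')$ for all $\xi$. Then $q_t=q_{t'}$, which forces $t=t'$ because $\eta_0$ is not periodic. Suppose next that $k_\xi'(t)=0$ for all $\xi$. Then $\partial_t\log q_t$ is constant in $y$. The constant is zero because $\int\partial_tq_t=0$, so $\eta_0'\equiv0$, which is impossible. By compactness, finitely many $\xi$ satisfy $\max_\xi|k_\xi(t)-k_\xi(t')|\ge c|t-t'|$ on $[-B,B]^2$. It suffices to bound the oscillation $\omega(\epsilon)$ of one $k=k_\xi$ on $\mathcal A(\epsilon)$.

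Let $\epsilon_i^z=\epsilon_i+z\xi(\epsilon_i)/\sqrt n$. Taylor expansion and \eqref{hoef} on a grid show that whp
\[
\sup_{|t|\le B,\ 0\le z\le1}\Big|\sum_i\log q_t(\epsilon_i^z)-M(t)-z\sqrt n\,k(t)\Big|\le L\le r .
\]
The function $\Psi(z)=\max_{|t|\le B}\{M(t)/\sqrt n+zk(t)\}$ is convex and $C$-Lipschitz on $\R$. Put $\rho=(r/\sqrt n)^{1/2}$. For $z\in[0,1]$, each point of $\mathcal A(\epsilon^z)$ attains this maximum to within $3\rho^2$. Using the points where $k$ is largest and smallest gives
\[
\Psi(z+\rho)+\Psi(z-\rho)-2\Psi(z)\ge\rho\,\omega(\epsilon^z)-6\rho^2 .
\]
The left side is nonnegative, and its integral over $\R$ is at most $C\rho^2$. Thus whp $\int_0^1\omega(\epsilon^z)\,dz\le C\rho$.

For any $a_n\to\infty$, it follows that $\int_0^1\Pz\{\omega(\epsilon^z)>a_n\rho\}\,dz\to0$. So there are $z_n\to0$ with $\Pz\{\omega(\epsilon^{z_n})>a_n\rho\}\to0$. The densities of $\epsilon_1^z$ and $\epsilon_1$ agree off a fixed compact set and differ by $O(z/\sqrt n)$ on it. Their squared Hellinger distance is $O(z^2/n)$. The laws of the vectors $\epsilon^{z_n}$ and $\epsilon$ are therefore $O(z_n)$ apart in total variation, and $\Pz\{\omega(\epsilon)>a_n\rho\}\to0$.
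\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Call a property of the parameters \emph{typical} if its posterior probability tends to one in probability.

\emph{Step 1: comparison with the working model.} We have $\E\{\cL/\prod_i\eta_0(\epsilon_i)\}=1$ and $e^{M(\hat\mu)}\ge2^{-n}\prod_i\eta_0(\epsilon_i)$. Also $\Pi(|\mu|\vee\|\theta\|_\infty>p^3)\le e^{-p^2}$. By Lemma \ref{lem:evid}, $(\mu,\theta)\in\cT$ is typical.

Put $W=M(\mathbf t)-M(\hat\mu)$. Let $\Phi$ be a function of the parameters and of $(e_i)$ that is even in each $e_i$. For fixed parameters, \eqref{sym} gives
\begin{equation}\label{plant}
\E\big[\cL\,e^{-M(\mathbf t)}e^\Phi\big]=\int e^\Phi\prod_i\eta(e_i)\,de_i .
\end{equation}
Suppose the prior mean of the right side is bounded. Markov's inequality and Lemma \ref{lem:evid} show that whp the posterior mean of $e^{\Phi-W}$ is at most $e^{Lm}$. Hence, typically,
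\begin{equation}\label{basic}
\Phi\le W+Lm .
\end{equation}
We apply this to the following choices of $\Phi$:
\[
0,\qquad \frac{b_0}{2\sigma},\qquad \Gamma=\sum_i\log\Big(1+\frac{1\{|e_i|\le2R\}}{n^2\eta(e_i)}\Big),\qquad \sum_iw_i\cos(ue_i)-\tfrac12\|w\|_2^2 .
\]
In the last choice, $u\in\cU$ and $w_i=w_i^{(u)}=\chi_u(t_i)-n^{-1}\sum_l\chi_u(t_l)$. The corresponding prior means are at most $1$, $2^{a_0}$, $(1+4R/n^2)^n$ and $1$. The last bound is Hoeffding's lemma, since $\sum_iw_i=0$ and the $e_i$ are i.i.d.\ on the right of \eqref{plant}.

Under the truth, $\sum_iw_i\cos(ue_i)$ has mean $\|w\|_2^2$. By \eqref{hoef} on the net, whp its deviation from the mean is at most $L\sqrt m(1+\|w\|_2)$, uniformly on $\cT$. With $V=\sum_{u\in\cU}\|w^{(u)}\|_2^2$, inequality \eqref{basic} therefore yields
\begin{equation}\label{VW}
cV\le W+Lm .
\end{equation}

\emph{Step 2: localization.} By \eqref{U1} and \eqref{VW}, $cV+\sum_i\{H(t_i)-H_*\}\le L\sqrt{nm}$. Summing \eqref{sep} over pairs gives
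\[
n^{-1}\sum_{i,l}\{(\delta_i-\delta_l)^2\wedge1\}\le L\sqrt{nm}.
\]
If $\|\delta\|_\infty\ge1/2$, the left side is at least $\|\delta\|_2^2/(2\|\delta\|_\infty^2)\ge n/(Lm)$ by \eqref{norms}. This contradicts \eqref{growth}. Hence $\|\delta\|_2^2\le L\sqrt{nm}$, and \eqref{norms} gives $\|\delta\|_\infty=o(1)$. It follows that $H(\mu)=H_*+o(1)$ and ${\rm dist}(\mu,\cM)=o(1)$. In particular $\mu$ and all $t_i$ lie in $[-B,B]$.

\emph{Step 3: the rate.} Use \eqref{U2} in \eqref{VW} and expand $H$ about $\mu$. The linear term vanishes, so
\[
cV+\tfrac12\{H''(\mu)+o(1)\}\|\delta\|_2^2+M(\hat\mu)-M(\mu)\le L\sqrt m\,\|\delta\|_2+Lm .
\]
The first two terms sum to at least $c\|\delta\|_2^2$. This is immediate in case (i) of Lemma \ref{lem:sep}. In case (ii) it follows from $V\ge c\|\delta\|_2^2$ and $H''(\mu)\ge-o(1)$. Consequently
\[
\|\delta\|_2^2\le Lm,\qquad M(\hat\mu)-M(\mu)\le Lm,\qquad W\le Lm ,
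\]
where the last bound uses \eqref{U2} again. Lemma \ref{lem:diam} gives $\sqrt n(\mu-\hat\mu)^2\le Lm$. Inequality \eqref{basic} gives $\Gamma\le Lm$ and $\sigma\ge\sigma_n$, where $\sigma_n=1/(Lm)$ is fixed from now on.

\emph{Step 4: the density.} Take $\eta'$ in the net of Lemma \ref{lem:mix}(b). Since $q_t\ge\eta_0/2$ and $\int\sqrt{\eta_0}<\infty$, identity \eqref{sym} gives
\[
\E\Big\{\frac{\eta'(\epsilon_1-t)+2n^{-2}}{q_t(\epsilon_1)}\Big\}^{1/2}\le1-\tfrac12d_H^2(\eta',g_t)+C/n .
\]
Multiply over observations and apply Markov's inequality on the product of this net with the net of $\cT$. Passing from $(\eta,t_i)$ to the net changes $\eta(\epsilon_i-t_i)$ by at most $2n^{-2}$. It changes $d_H^2(\eta,g_{t_i})=2-2\int\sqrt{\eta g_{t_i}}$ by at most $C/n$. Here we use $d_H(g_t,g_{t'})\le C|t-t'|$ and the negligible mass of $g_{t_i}$ outside $[-2R,2R]$. Thus whp, uniformly over the parameters retained in Step 3,
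\[
\log\cL-M(\mathbf t)\le-\sum_id_H^2(\eta,g_{t_i})+Lm .
\]
By Lemma \ref{lem:evid}, $\log\cL\ge M(\hat\mu)-Lm$ is typical. Hence $\sum_id_H^2(\eta,g_{t_i})\le W+Lm\le Lm$. The triangle inequality gives $nd_H^2(\eta,g_\mu)\le Lm+C\|\delta\|_2^2\le Lm$. The assertion about $\hat\mu$ follows from \eqref{Hhat}.
\end{proof}

\section{Proofs for Bernstein--von Mises Theorem}

Let $\Theta_n=\{\theta:s_\theta\le m,\ \|\delta\|_2^2\le Lm\}$. On this set,
\begin{equation}\label{small}
\|\Delta\|_1\vee\|\delta\|_\infty\le Lm/\sqrt n\le\sigma_n .
\end{equation}
Let $\cN_n$ be the set of $(\mu,F,\sigma)$ with $|\mu|\le B$, $\sigma\ge\sigma_n$ and
\begin{equation}\label{Nn}
nd_H^2(\eta,g_\mu)+\sqrt n(\mu-\hat\mu)^2+\sum_i\min_{|x|\le\sigma_n}\log\Big\{1+\frac1{n^2\eta(\epsilon_i-\mu-x)}\Big\}\le Lm .
\end{equation}
The proof of Theorem \ref{thm:rate} shows that membership in $\Theta_n\times\cN_n$ is typical when the exponents in these definitions are large enough.

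\begin{lemma}\label{lem:lan}
Put $f=\eta(\cdot-\mu)$ and $u=\log(f/q_\mu)$. Whp, uniformly on $\Theta_n\times\cN_n$,
\[
\Big|\sum_i\{u(\epsilon_i-\delta_i)-u(\epsilon_i)\}\Big|\le Lm^3/\sqrt n .
\]
\end{lemma}

\begin{proof}
Write $q=q_\mu$. Partition $[-R,R]$ into at most $Lm$ intervals $J$ of a common length in $[\sigma_n/2,\sigma_n]$. Let $J^*$ be the $\sigma_n$-neighborhood of $J$, let $q_J$ be the value of $q$ at its midpoint, and let $p_J=\int_J\eta_0$. Both $q$ and $\eta_0$ vary by a factor of at most two on $J^*$, and $q_J\ge e^{-L}$.

\emph{Step 1: local derivative bounds.} Define
\[
r_J=\sigma_n^3+\frac1{q_J|J^*|}\int_{J^*}|f-q|,\qquad h_J^2=\frac1{q_J|J^*|}\int_{J^*}(\sqrt f-\sqrt q)^2 .
\]
The Cauchy--Schwarz inequality gives $r_J\le\sigma_n^3+h_J^2+3h_J$, so $r_J\wedge1\le\sigma_n^3+4h_J$. Since $\eta_0\le2q$ and $\sigma_n^6\le m/n$,
\begin{equation}\label{rJ}
\sum_Jp_J(r_J\wedge1)^2\le Lm/n .
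\end{equation}

On $J^*$, approximate $f$ by its Taylor polynomial of degree $N=L$, using Lemma \ref{lem:mix}(a). Approximate $q$ by its quadratic Taylor polynomial. For $k\le3$, the $k$th derivatives of both remainders are at most $Lq_J\sigma_n^{3-k}$.

Let $T$ be the difference of the two polynomials. Markov's polynomial inequality states that $\sup_{J^*}|T'|\le2N^2|J^*|^{-1}\sup_{J^*}|T|$. It implies $\sup_{J^*}|T|\le8N^2|J^*|^{-1}\int_{J^*}|T|$. Therefore
\[
\sup_{J^*}|(f-q)^{(k)}|\le Lq_Jm^kr_J,\qquad 0\le k\le3 .
\]
Call $J$ \emph{good} if $r_J\le1/L$, with $L$ so large that $|f/q-1|\le1/2$ on $J^*$. Call it \emph{bad} otherwise. Differentiating $u=\log\{1+(f-q)/q\}$ and using \eqref{rJ}, we get
\begin{equation}\label{good}
\sup_{J^*}|u^{(k)}|\le Lm^kr_J\quad(J\text{ good},\ 1\le k\le3),\qquad \sum_{J\ {\rm bad}}p_J\le Lm/n .
\end{equation}

\emph{Step 2: weighted counts.} Put $Z_J=L(1+\sqrt{np_J})$. Whp,
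\[
\Big|\sum_ia_i\{1(\epsilon_i\in J')-\Pz(\epsilon_i\in J')\}\Big|\le Z_J
\]
for all intervals $J'\subset J$, all $J$, and all weights of the forms $a_i=1$, $x_{ij}$ and $x_{ij}x_{il}$. To see this, apply Bernstein's inequality with endpoints in a grid whose cells have probability at most $1/n$. Each cell contains at most $L$ observations whp, which handles the other endpoints.

Integration by parts now gives, for every $\varphi\in C^1(J)$ and $k=0,1,2$,
\begin{equation}\label{abel}
\Big|\sum_i\delta_i^k\Big\{(\varphi1_J)(\epsilon_i)-\int_J\varphi\eta_0\Big\}\Big|\le\|\Delta\|_1^kZ_J\big(\sup_J|\varphi|+\sigma_n\sup_J|\varphi'|\big).
\end{equation}
The function $\varphi$ may depend on the data. By \eqref{rJ} and the Cauchy--Schwarz inequality,
\begin{equation}\label{sums}
\sum_{J\ {\rm good}}Z_Jr_J\le Lm,\qquad \sum_{J\ {\rm good}}p_Jr_J\le L\sqrt{m/n}.
\end{equation}

\emph{Step 3: good observations.} Let $\cG$ be the union of the good intervals. For $\epsilon_i\in\cG$, expand $u(\epsilon_i-\delta_i)$ to second order. Because $\sum_i\delta_i=0$, the centering in \eqref{abel} drops out when $k=1$. Thus
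\[
\Big|\sum_i\delta_i(u'1_\cG)(\epsilon_i)\Big|\le L\|\Delta\|_1m^2\le Lm^3/\sqrt n .
\]

For the quadratic term, integrate $\int_\cG u''\eta_0$ by parts. Each boundary point of $\cG$ is either $\pm R$, where $\eta_0\le p^{-3}$, or an endpoint of a bad interval $J$, where $\eta_0\le Lmp_J$. Also $|\eta_0'|\le L\eta_0$ on $[-R,R]$. By \eqref{good} and \eqref{sums}, $|\int_\cG u''\eta_0|\le Lm^{3/2}/\sqrt n+Lm^3/n$. So \eqref{abel} gives
\[
\Big|\sum_i\delta_i^2(u''1_\cG)(\epsilon_i)\Big|\le Lm^{5/2}/\sqrt n+Lm^5/n .
\]
By \eqref{abel} with $\varphi=1$, the Taylor remainders sum to at most
\[
L\|\delta\|_\infty m^3\sum_{J\ {\rm good}}r_J\big(\|\delta\|_2^2\,p_J+\|\Delta\|_1^2Z_J\big)\le Lm^{11/2}/n+Lm^7/n^{3/2}.
\]
All these bounds are at most $Lm^3/\sqrt n$.

\emph{Step 4: bad observations.} Their number is at most $\sum_{J\ {\rm bad}}(np_J+Z_J)\le Lm$. Let $a(\cdot)$ be the function in Lemma \ref{lem:mix}(c). It is $1/\sigma_n$-Lipschitz, and
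\[
a(y)\le a(y)^2\le C\log n+2\log\{1+1/(n^2f(y))\}.
\]
By \eqref{Nn}, $\sum_{i:\epsilon_i\notin\cG}\sup_{|y-\epsilon_i|\le\sigma_n}a(y)\le Lm$. On these neighborhoods $|u'|\le a/\sigma_n+L$. The bad observations therefore contribute at most $L\|\delta\|_\infty m^2\le Lm^3/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
Apply \eqref{hoef} on a fine grid of $t$, using \eqref{info} and $X^T\one=0$. Whp, for all $j,l$ and $|t|\le B$,
\begin{equation}\label{U3}
\Big|\sum_ix_{ij}\psi_t(\epsilon_i)\Big|+\Big|\sum_ix_{ij}\partial_t\psi_t(\epsilon_i)\Big|+\Big|\sum_ix_{ij}x_{il}\{\psi_t'(\epsilon_i)-I(t)\}\Big|\le L\sqrt n .
\end{equation}
By \eqref{der}, \eqref{small} and \eqref{U3}, uniformly on $\Theta_n\times\cN_n$,
\[
\sum_i\log\frac{q_\mu(\epsilon_i-\delta_i)}{q_\mu(\epsilon_i)}=\sum_i\delta_i\psi_\mu(\epsilon_i)-\tfrac12I(\mu)\|\delta\|_2^2+O(Lm^2/\sqrt n).
\]
Replacing $\mu$ by $\hat\mu$ on the right costs at most $Lm|\mu-\hat\mu|\le Lm^{3/2}n^{-1/4}=o(1)$. Together with Lemma \ref{lem:lan}, this gives
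\[
\log\cL=\sum_i\log\eta(\epsilon_i-\mu)+\hat\psi^T\delta-\tfrac12\hat I\|\delta\|_2^2+o(1)
\]
uniformly on $\Theta_n\times\cN_n$. The first term does not involve $\theta$, and the prior is a product. Hence the $\theta$-marginal of the posterior conditioned on this set has density $e^{o(1)}$ with respect to $\Pi^\infty$ conditioned on $\Theta_n$.

It remains to show that $\Pi^\infty(\Theta_n\mid D_n)\to1$. By \eqref{norms} and \eqref{U3},
\begin{equation}\label{lin}
|\hat\psi^T\delta|\le L\sqrt m\,\|\delta\|_2\qquad(s_\theta\le m).
\end{equation}
Integrating over $S_\theta=S_0$ and $\|\Delta\|_1\le n^{-4}$ shows that the normalizing constant of $\Pi^\infty$ is at least $e^{-Lm}$. Its exponent is at most $L\sqrt m\|\delta\|_2-c\|\delta\|_2^2$. The claim follows when the power of $\log p$ defining $\Theta_n$ is large enough.
\end{proof}

\section{Proofs for Selection, Coverage and Efficiency}

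\begin{proof}[Proof of Theorem \ref{thm:sel}]
We first show that whp, for all $S\supsetneq S_0$ with $|S|=s_0+k\le m$,
\begin{equation}\label{quad}
\|(P_S-P_{S_0})\hat\psi\|_2^2\le2A_4\hat I\,k\log p .
\end{equation}
Fix a small $\gamma>0$. For each $S$, take a $\gamma$-net of the unit sphere in the range of $P_S-P_{S_0}$, with at most $(3/\gamma)^k$ points. Each net point $w$ has $w^T\one=0$ and $\|w\|_\infty\le L\sqrt{m/n}$.

By \eqref{hoef} on a fine grid of $t$, whp $|\sum_iw_i\partial_t\psi_t(\epsilon_i)|\le L\sqrt k$ for all these $w$ and all $|t|\le B$. We may therefore restrict $t$ to a grid of $L$ points, at a cost $o(\sqrt k)$. Put $x=(1+\gamma)k\log p$. Bernstein's inequality for the truncated variables gives
\[
\sum_iw_i\psi_t(\epsilon_i)\le\sqrt{2I(t)x}+Lx\sqrt{m/n}+o(1)=\{1+o(1)\}\sqrt{2I(t)x},
\]
except with probability $e^{-x}$. The union bound is $L\sum_{k\ge1}(3p^{-\gamma}/\gamma)^k=o(1)$. Choosing $\gamma$ with $(1+\gamma)/(1-\gamma)^2<A_4$ proves \eqref{quad}.

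We now compare models under $\Pi^\infty$, as in \cite{CSV,LCL}. On $\Theta_n$, the slab density for support $S$ is $(\lambda/2)^{|S|}e^{-\lambda\|\theta_0\|_1+o(1)}$ by \eqref{small}. For $S\supseteq S_0$,
\[
\int e^{\hat\psi^T\delta-\hat I\|\delta\|_2^2/2}\,d\theta_S=(2\pi/\hat I)^{|S|/2}\det(X_S^TX_S)^{-1/2}\exp\{\|P_S\hat\psi\|_2^2/(2\hat I)\}.
\]
For $S=S_0$, a fraction $1-o(1)$ of this integral lies in $\Theta_n$, because \eqref{lin} gives $\|P_{S_0}\hat\psi\|_2^2\le Lm$. By \eqref{design}, adding $k$ columns multiplies the determinant by at least $(c_Xn)^k$. The total prior odds of all such supersets against $S_0$ are
\[
\frac{\pi_p(s_0+k)}{\pi_p(s_0)}\binom{s_0+k}{k}\le\{A_2(s_0+1)p^{-A_4}\}^k .
\]
With \eqref{quad}, we obtain
\[
\Pi^\infty(S_\theta\supsetneq S_0,\ \theta\in\Theta_n\mid D_n)\le2\sum_{k\ge1}\{C(s_0+1)\lambda/\sqrt n\}^k=o(1).
\]
Theorem \ref{thm:bvm} transfers the conclusion to $\Pi$.
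\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sel}]
On $\Theta_n$ we have $\|\Delta\|_2\le L\sqrt{m/n}$, so $S_\theta\supseteq S_0$. By the preceding proof, $\Pi^\infty$ concentrates on $\Theta_n\cap\{S_\theta=S_0\}$. The slab density is constant there up to a factor $e^{o(1)}$. Completing the square gives $N(\hat\theta_{S_0},\hat\Sigma)$, which puts mass $1-o(1)$ on this set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Let $U=X_{S_0}(X_{S_0}^TX_{S_0})^{-1/2}$, with rows $U_i$. The vector in the statement is $Z=\hat I^{-1/2}U^T\hat\psi$. We remove its dependence on $\hat\mu$ by a rank coupling of the kind used by H\'ajek \cite{Ha}.

Let $\epsilon'$ be an independent copy of $\epsilon$. Arrange the order statistics of $\epsilon'$ according to the ranks of $\epsilon$, and call the result $\tilde\epsilon$. Then $\tilde\epsilon$ is an i.i.d.\ sample from $\eta_0$. It is independent of the order statistics of $\epsilon$, and hence of $\hat\mu$. Put $\tilde Z=\hat I^{-1/2}\sum_iU_i\psi_{\hat\mu}(\tilde\epsilon_i)$.

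Let $F_n,F_n'$ be the two empirical distribution functions. We have $\E\int|F_n-F_n'|\le C/\sqrt n$, so whp
\[
Q:=\sum_i\{\psi_{\hat\mu}(\epsilon_{(i)})-\psi_{\hat\mu}(\epsilon'_{(i)})\}^2\le L\sum_i|\epsilon_{(i)}-\epsilon'_{(i)}|=Ln\int|F_n-F_n'|\le L\sqrt n .
\]
Given both sets of order statistics, the ranks form a uniform permutation. Since $U^T\one=0$, the conditional mean of $\|Z-\tilde Z\|_2^2$ is at most $s_0Q/\{\hat I(n-1)\}$. Thus $\|Z-\tilde Z\|_2\le Ls_0^{1/2}n^{-1/4}$ whp.

Given $\hat\mu$, the summands of $\tilde Z$ are independent, and centering them leaves the sum unchanged. By \eqref{info}, its covariance is $\{1-H'(\hat\mu)^2/\hat I\}\,{\rm Id}$. As $H''$ is bounded, \eqref{Hhat} gives
\[
H'(\hat\mu)^2\le C\{H(\hat\mu)-H_*\}\le L\sqrt{m/n}.
\]
Rescaling $\tilde Z$ to identity covariance therefore moves it by at most $L\sqrt{s_0m/n}$ whp.

We use two published bounds in dimension $d$. For a sum of independent centered vectors $\xi_i$ with identity covariance, the error of normal approximation over convex sets is at most $Cd^{1/4}\sum_i\mathbb E\|\xi_i\|_2^3$ \cite{Ben}. The standard normal measure of the $r$-neighborhood of the boundary of a convex set is at most $Cd^{1/4}r$ \cite{Ba}. Here $\sum_i\|U_i\|_2^3\le Ls_0^{3/2}/\sqrt n$. The total error is thus at most $Ls_0^{7/4}n^{-1/2}+Ls_0^{3/4}n^{-1/4}+o(1)=o(1)$.

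Finally, let $w$ be the deterministic unit vector proportional to $(X_{S_0}^TX_{S_0})^{-1/2}v_{S_0}$. By Corollary \ref{cor:sel}, the posterior distribution function of $v^T\theta$ at $v^T\theta_0$ equals the standard normal distribution function at $-w^TZ$, up to $o_{\Pz}(1)$. The same holds for its left limit. Both are asymptotically uniform, which gives the coverage.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Put $\psi^*=-\eta_0'/\eta_0$. Integration by parts and \eqref{info} give $\E(\psi_t\psi^*)=\E\psi_t'=I(t)$. Hence $I_0-I(t)=\E(\psi^*-\psi_t)^2$, which vanishes exactly when $\eta_0=q_t$.

For $t\in\cM$ we have $\E\psi_t=0$. The function $(y-t)\psi_t(y)$ is symmetric about $t$, so
\[
{\rm Cov}\{\epsilon_1,\psi_t(\epsilon_1)\}=\int(y-t)\psi_t(y)q_t(y)\,dy=1 .
\]
The Cauchy--Schwarz inequality gives $I(t)\Var(\epsilon_1)\ge1$. Equality holds exactly when $\psi_t$ is affine, that is, when $q_t$ is normal. Stam's inequality \cite{St} states that $I(t)e^{2h(q_t)}\ge2\pi e$. Combining it with $h(q_t)\le h(\eta_0)+\log2$ gives the entropy bound.
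\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
Put $\xi_t=\log(q_t/q_{\mu_*})(\epsilon_1)$ and $d_t=|t-\mu_*|\wedge1$. By assumption, $\E\xi_t\le-cd_t^2$. Since $\eta_0\le2q_t$ for every $t$, we have $\E e^{|\xi_t|}\le4$. By \eqref{der} and the Cauchy--Schwarz inequality, $\E\xi_t^2e^{|\xi_t|/2}\le Cd_t^2$. Hence, for some $a>0$ depending only on $\eta_0$, $\E e^{a\xi_t}\le1$ for all $t$.

Apply Markov's inequality on the nets of Appendix \ref{app:not}, now for all model sizes. Whp,
\[
M(\mathbf t)\le M(\mu_*)+C_1(s_\theta+1)\log p\qquad\text{whenever } |\mu|\vee\|\theta\|_\infty\le p^3 ,
\]
where $C_1$ depends only on $\eta_0$. The remaining parameters are negligible by the first paragraph of Step 1 in the proof of Theorem \ref{thm:rate}. By \eqref{plant} with $\Phi=0$, the integral of $\cL$ over the retained parameters with $s_\theta>m$ is whp at most
\[
n\,e^{M(\hat\mu)}\sum_{k>m}p^{C_1(k+1)}\pi_p(k)\le e^{M(\hat\mu)}p^{-m},
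\]
provided $A_4>C_1+2$. Lemma \ref{lem:evid} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
Take $t\in\cM$ and put $g=(1-1/k)g_t+k^{-1}g_{(1-k)t}$. The entropy of a mixture is at most the average entropy of its components plus the entropy of its weights. Since $H$ is bounded and $H(t)<H(0)$, we can fix $k$ with $h(g)<H(0)$.

Let $e_i=\epsilon_i-tx_{i1}$. By \eqref{sym} and the law of large numbers, $n^{-1}\sum_i\log g(e_i)\to-h(g)$ in probability. Apply Lemma \ref{lem:prior} to $g$, and integrate over $S_\theta=\{1\}$ and $|\theta_1-t|\le n^{-4}$. This gives $\int\cL\,d\Pi\ge\exp\{-nh(g)-o_{\Pz}(n)\}$. By \eqref{plant}, the contribution of $\theta=0$ is whp at most $ne^{M(0)}=\exp\{-nH(0)+o_{\Pz}(n)\}$. The ratio tends to zero.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of \eqref{der} and Lemma \ref{lem:pop}]
By (E2), $\eta_0(y)\ge\exp\{-C(1+|y|)^C\}$, and $|\eta_0^{(k)}(x)|\le C(1+|x|)^C\eta_0(x)$ for $k\le3$. As $\eta_0/2\le q_t\le\sup\eta_0$, the case $j=k=0$ of \eqref{der} follows.

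The derivatives of $\log q_t(y)$ are polynomials in the ratios $\eta_0^{(k)}(x)/q_t(y)$ with $x\in\{y,2t-y\}$. For such $x$, $\eta_0(x)/q_t(y)\le2\min\{1,\eta_0(x)/\eta_0(y)\}$. Use the first bound when $|x|$ is below a suitable polynomial in $|y|$. Otherwise (E1) bounds the second by $Ce^{-b|x|^\tau/2}$. This proves \eqref{der}.

By \eqref{sym}, $H(t)=-\E\log q_t(\epsilon_1)$, so $H$ has three bounded derivatives. Also
\[
0<h(\eta_0)+\log2-H(t)=\E\log\Big\{1+\frac{\eta_0(2t-\epsilon_1)}{\eta_0(\epsilon_1)}\Big\}\le\int\sqrt{\eta_0(y)\eta_0(2t-y)}\,dy ,
\]
and the right side tends to zero as $|t|\to\infty$.

The functions $\psi_t^2$ and $\psi_t'$ are symmetric about $t$. So \eqref{sym} and integration by parts give the first part of \eqref{info}. Finally,
\[
\partial_t\log q_t(y)-\psi_t(y)=\frac{\eta_0'(y)+\eta_0'(2t-y)}{2q_t(y)}
\]
is symmetric about $t$ and has integral zero against $q_t$. Hence $\E\psi_t=-H'(t)$.
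\end{proof}

The next construction uses the corrected mixing density of \cite{KRV,STG}. We need a pointwise form of it.

\begin{lemma}\label{lem:prior}
Let $g$ be a mixture of densities $g_t$ with $t$ in a fixed compact set. There is an even density $\tilde g$ such that
\[
\sup_{|y|\le2R}|\tilde g/g-1|\le Ln^{-3/7},\qquad \int_{-2R}^{2R}g^2/\tilde g\le1+Ln^{-6/7}.
\]
With prior probability at least $\exp(-Ln^{1/7})$,
\[
\eta(y+x)\ge(1-2/n)\tilde g(y)\qquad\text{for all } |y|\le2R,\ |x|\le n^{-3}.
\]
The bounds are uniform in $g$.
\end{lemma}

\begin{proof}
Let $\sigma_0=n^{-1/7}$ and $\rho=\sigma_0/\log p$. For $z_j=j\rho\in[-3R,3R]$, put $w_j=\rho\{g(z_j)-\sigma_0^2g''(z_j)/2\}$. On this range, $g\ge e^{-L}$ and $|g^{(k)}|\le Lg$ for $k\le3$. In particular $w_j>0$. If $|y|\le2R$ and $|z_j-y|\le L\sigma_0$, then
\[
w_j/\rho=g(y)+g'(y)(z_j-y)+\tfrac12g''(y)\{(z_j-y)^2-\sigma_0^2\}+O(L\sigma_0^3g(y)).
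\]
The more distant atoms contribute at most $\sigma_0^3g(y)$ to $\sum_jw_j\phi_{\sigma_0}(y-z_j)$. By Poisson summation, the first three lattice moments of $\phi_{\sigma_0}$, of orders $0,1,2$, equal the normal moments up to $O(p^{-3})$. Therefore
\[
\sum_jw_j\phi_{\sigma_0}(y-z_j)=g(y)\{1+O(L\sigma_0^3)\},\qquad |y|\le2R .
\]
This sum and $g$ both have mass $O(p^{-3})$ outside $[-2R,2R]$, so $\sum_jw_j=1+O(L\sigma_0^3)$. Normalize the $w_j$ and call the resulting mixture $\tilde g$. The first bound follows. The second follows from $g^2/\tilde g=(g-\tilde g)^2/\tilde g+2g-\tilde g$.

Let $U_j=[z_j-n^{-3},z_j+n^{-3}]$. There are $N\le Ln^{1/7}$ such intervals. Consider the event
\[
0\le F(U_j)-(1-1/n)w_j\le1/(2nN)\ \text{ for all } j,\qquad |\sigma-\sigma_0|\le n^{-3}.
\]
The relevant derivatives of the log kernel are at most $L\sigma_0^{-3}\le n$, and $\tilde g$ is even. So this event implies the stated inequality for $\eta$.

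We have $e^{-L}\le\alpha(U_j)\le1$, and on this event $1-\sum_jF(U_j)\in[1/(2n),1/n]$. The Dirichlet density of $(F(U_j))_j$ is then at least $n^{-C}\prod_j\alpha(U_j)$. Multiplying by the volume $(2nN)^{-N}$ and by the gamma probability gives at least $\exp(-Ln^{1/7})$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $f$ be a normal location mixture with bandwidth $\sigma\ge\sigma_n$.
\begin{itemize}
\item[(a)] On an interval of length at most $3\sigma_n$, its Taylor polynomial $T$ of degree $N\ge3$ at the midpoint satisfies
\[
\sigma_n^k|(f-T)^{(k)}|\le\sigma_n^{-1}2^{N+1}\sqrt{(N+1)!}\,/(N-2)!,\qquad k\le3 .
\]
This is below any prescribed $e^{-L}$ when $N$ is a large enough power of $\log p$.
\item[(b)] The even mixtures with $\sigma\ge\sigma_n$ contain an $n^{-2}$-net for the supremum norm on $[-2R,2R]$ with at most $e^{Lm}$ elements.
\item[(c)] The function $a=\{2\log(e/(\sigma f))\}^{1/2}$ satisfies $a\ge1$, $|f'/f|\le a/\sigma$ and $|a'|\le1/\sigma$.
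\end{itemize}
\end{lemma}

\begin{proof}
Fourier inversion gives $\|f^{(l)}\|_\infty\le\sqrt{l!}\,\sigma^{-l-1}$, which implies (a).

For (b), cover $[-2R,2R]$ by $Lm$ intervals of length $\sigma_n$ and apply (a) with $N=L$. The scaled coefficients $\sigma_n^lf^{(l)}/l!$ are bounded by $\sigma_n^{-1}$. Round them to multiples of $n^{-3}$, and keep one mixture for each pattern that occurs.

For (c), we use the score bound of Jiang and Zhang \cite{JZ}. Jensen's inequality under the conditional law of the mixing location gives $\exp\{(\sigma f'/f)^2/2\}\le1/(\sqrt{2\pi}\sigma f)$. This implies $a\ge1$ and $|f'/f|\le a/\sigma$. Then $|a'|=|f'/f|/a\le1/\sigma$.
\end{proof}

\end{document}
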